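\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\mbf}{\mathbf}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A positive-series analysis of fast collocation for a one-sided
variable-order space-fractional diffusion equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jia, Zheng and Wang studied piecewise-linear collocation, on a uniform mesh
with $N$ interior nodes, for a one-dimensional one-sided fractional diffusion
equation of variable order $1\le\alpha(x)\le\alpha_{\max}<2$. From two
expansions, of lengths $O(\log N)$ and $k$, they obtained an asymptotically
consistent approximation of the stiffness matrix by diagonally scaled Toeplitz
matrices, and a solver with $O(kN\log^2N)$ memory and $O(kN\log^3N)$
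operations. We give a short proof of this result with a different
approximation, which comes from one series with nonnegative terms. The error
is estimated by comparing the series at $\alpha(x)$ with the same series at
$\alpha=2$. Under the original condition on the number of terms, the error
bound improves and $k$ drops out of the error and the cost. We also prove the
original bounds for the original approximation, except for the bound on its
first subdiagonal, which fails as stated and which we correct.
\end{abstract}

\section{Introduction}

Solute plumes in heterogeneous aquifers often have power-law tails, and
space-fractional diffusion equations (sFDEs) are a standard way of modeling
them \cite{BSMW,MS}. If the medium changes from place to place, it is natural
to let the order of the equation depend on position. Collocation methods for
such variable-order problems were analyzed in \cite{ZW}.

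Discretizing a fractional derivative produces a dense matrix. For a constant
order and a uniform mesh the matrix is Toeplitz-like, and the fast Fourier
transform (FFT) applies it in almost linear time \cite{WWS}. Triangular systems
of this type can be solved by combining the FFT with a divide-and-conquer (DAC)
recursion \cite{HLS,KNS}. A variable order puts a different exponent in each
row, and the Toeplitz structure is lost.

Jia, Zheng and Wang \cite{JZW} recovered this structure approximately. They
expanded the $(i,j)$ entry twice, in powers of $1/(i-j)$ and in powers of the
deviation of the order from the midpoint of its range. Their analysis treats
two Taylor remainders and their product by means of Gamma-function asymptotics
and Stirling's formula. The first expansion is inaccurate for small $i-j$, so
their solver also carries a band of exactly evaluated entries. Approximations
of the same type were later developed for two-sided and distributed-order
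equations \cite{JWZ,JZW2}.

Other ways of separating the order from the distance have been found for related
operators. Zhang, Fang and Sun \cite{ZFS} treated variable-order time
derivatives by using an approximation theorem for sums of exponentials. The
shortest argument we know is that of Hao, Shi, Zhang and Du
\cite[Lemma 2.4]{HSZD}, who interpolated the symbol of a discrete fractional
Laplacian with respect to the order. It rests on the Lagrange remainder formula
at Chebyshev points, and it leaves a quantity of the form $|\ln a|^r/r!$ to be
estimated over the values $a$ of the symbol. Neither \cite{ZFS} nor \cite{HSZD}
concerns the matrix studied here.

In this paper we prove the result of \cite{JZW} without a remainder formula,
an approximation theorem or an estimate of a factorial. We keep from \cite{JZW}
the idea of expanding in the order. However, we expand the kernel before it is
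integrated, and we do so about the endpoint $\alpha=1$. Distances in the domain
are at most $1$, so every term is then nonnegative. The tail after degree $s$ is
therefore at most $(\alpha-1)^{s+1}$ times the sum of the series at $\alpha=2$,
which is the reciprocal of the distance. This way of bounding the tail of a
positive series is the elementary device familiar from the bounds of Rankin and
Chernoff. Here it covers all entries below the diagonal at once, so that no
second expansion and no exact band are needed. The DAC recursion we use is the
known one.

Section~\ref{sec:model} describes the scheme and the result to be proved. The
proof occupies Section~\ref{sec:approx}, on consistency, and
Section~\ref{sec:dac}, on complexity. Since our approximating matrix differs from
that of \cite{JZW}, we treat their matrix as well in Section~\ref{sec:orig}. The
earlier sections do not depend on that one.

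\section{The model and its collocation system}\label{sec:model}

\subsection{The boundary-value problem}

Consider
\begin{equation}\label{model}
-u''(x)-\frac{d(x)}{\Gamma(2-\alpha(x))}\int_0^x
\frac{u''(\sigma)\,d\sigma}{(x-\sigma)^{\alpha(x)-1}}=f(x),\quad 0<x<1,
\qquad u(0)=u(1)=0 .
\end{equation}
Throughout, the data are defined on $[0,1]$ and satisfy
\[
1\le\alpha_{\min}\le\alpha(x)\le\alpha_{\max}<2,\qquad
0\le d(x)\le d_{\max}<\infty .
\]
Our results concern the discrete system and need no smoothness. Operation counts
refer to exact arithmetic, with unit cost for an evaluation of the data, of an
elementary function or of $\Gamma$.

\subsection{The discrete system}

Let $N\ge2$, $h=1/(N+1)$ and $x_i=ih$, and let
$\phi_i(x)=\max\{0,1-|x/h-i|\}$ be the hat functions on $[0,1]$. We write
\[
\alpha_i=\alpha(x_i),\qquad b_i=2-\alpha_i\in(0,1],\qquad
w_i=\frac{d(x_i)h^{b_i}}{\Gamma(2+b_i)} .
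\]
Since $\Gamma\ge1$ on $[2,3]$,
\begin{equation}\label{w}
0\le w_i\le d_{\max}h^{2-\alpha_i}\le d_{\max}h^{2-\alpha_{\max}} .
\end{equation}

The indirect collocation method \cite{JZW,ZW} replaces $u''$ in \eqref{model} by
$v_h=\sum_{j=0}^{N+1}v_j\phi_j$ and imposes the equation at the nodes. The
approximation of $u$ is then found in $O(N)$ operations by integrating $v_h$
twice. After $v_0=-f(0)$ is moved to the right-hand side, the unknowns
$v_1,\dots,v_{N+1}$ satisfy a lower triangular system $\mbf A\mbf v=\mbf f$ with
\begin{equation}\label{A}
A_{i,i}=1+w_i,\qquad A_{i,j}=w_it_{i,j}\quad(1\le j<i\le N+1).
\end{equation}
We always put $m=i-j$, so that $1\le m\le N$ below the diagonal. The
substitution $y=x_i-\sigma$ turns $\phi_j(\sigma)$ into $\phi_m(y)$, which is
supported in $[0,x_i]$, and gives
\begin{equation}\label{t}
\begin{aligned}
t_{i,j}&=b_i(1+b_i)h^{-b_i}\int_0^1\phi_m(y)\,y^{1-\alpha_i}\,dy\\
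&=(m-1)^{3-\alpha_i}-2m^{3-\alpha_i}+(m+1)^{3-\alpha_i}.
\end{aligned}
\end{equation}
The second line is the form used in \cite{JZW}. It is the case $F(y)=y^{1+b_i}$
of the integration-by-parts identity
\begin{equation}\label{parts}
\int_0^1\phi_mF''\,dy=\frac{F(x_{m-1})-2F(x_m)+F(x_{m+1})}{h},
\qquad 1\le m\le N,
\end{equation}
which holds whenever $F'$ is absolutely continuous on $[0,1]$.

\subsection{The result to be proved}

Let $\bar\alpha=(\alpha_{\min}+\alpha_{\max})/2$, and let $k$ and $s$ be
positive integers with
\begin{equation}\label{s}
s+1>\frac e2\ln N .
\end{equation}
The main result of \cite[Theorems 2--4]{JZW} has two parts. The first is
asymptotic consistency. The part of $\mbf A$ below the diagonal is approximated
by a sum of $k(s+1)$ diagonally scaled Toeplitz matrices, and the error in
$t_{i,j}$ is stated to be at most
\begin{equation}\label{goal1}
\frac{Q}{\sqrt{s+1}\,m^{\bar\alpha-1}}+
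\begin{cases}
(2k)^{\alpha_i-4},&m=1,\\
(2k)^{\alpha_i-4}(m-1)^{1-\alpha_i-2k},&m\ge2 .
\end{cases}
\end{equation}
For each entry with $m\ge2$, the error in $A_{i,j}$ is then at most
\begin{equation}\label{goal2}
Ch^{2-\alpha_{\max}}\Big(\frac1{\sqrt{s+1}\,m^{\bar\alpha-1}}
+(2k)^{\alpha_{\max}-4}(m-1)^{1-\alpha_{\max}-2k}\Big).
\end{equation}
Here $Q$ and $C$ do not depend on $N,s,k,i,j$. The second part is complexity.
For $s=O(\log N)$, the approximate system needs $O(kN\log^2N)$ memory and can be
solved in $O(kN\log^3N)$ operations.

\section{An approximation by a positive series}\label{sec:approx}

Let $\ell_p(y)=\ln^p(1/y)/p!$ for $0<y\le1$ and $p\ge0$, with $0^0=1$. These
functions are nonnegative, and the exponential series gives
\begin{equation}\label{series}
y^{-a}=\sum_{p=0}^\infty a^p\ell_p(y).
\end{equation}
We take $a=\alpha_i-1$, truncate after $p=s$, and insert the result in
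\eqref{t}. This defines
\begin{equation}\label{tt}
\tilde t_{i,j}=b_i(1+b_i)h^{-b_i}\sum_{p=0}^s(\alpha_i-1)^p\,\tau_{p,i-j},
\qquad \tau_{p,m}=\int_0^1\phi_m\ell_p\,dy .
\end{equation}

\begin{theorem}\label{thm:tail}
For every integer $s\ge0$ and all $1\le j<i\le N+1$,
\begin{equation}\label{tail}
0\le t_{i,j}-\tilde t_{i,j}\le\frac{4b_ih^{-b_i}(1-b_i)^{s+1}}{i-j}.
\end{equation}
\end{theorem}

\begin{proof}
Let $a=\alpha_i-1=1-b_i\in[0,1)$. Using \eqref{series} at $a$ and at $1$, we get
\begin{equation}\label{key}
0\le y^{-a}-\sum_{p=0}^sa^p\ell_p(y)=\sum_{p>s}a^p\ell_p(y)
\le a^{s+1}\sum_{p\ge0}\ell_p(y)=\frac{a^{s+1}}{y}.
\end{equation}
The graph of $\phi_m$ lies under the line through the origin and its peak, that
is, $\phi_m(y)\le y/(mh)$. Its support has length $2h$, so
$\int_0^1\phi_m(y)y^{-1}dy\le2/m$. Now integrate \eqref{key} against $\phi_m$
and multiply by $b_i(1+b_i)h^{-b_i}\le2b_ih^{-b_i}$.
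\end{proof}

Let $\tilde{\mbf A}$ be the matrix \eqref{A} with $\tilde t_{i,j}$ in place of
$t_{i,j}$. Each term in \eqref{tt} is a function of $i$ times a function of
$i-j$. Hence
\begin{equation}\label{At}
\tilde{\mbf A}=\diag(1+w_i)+\sum_{p=0}^s\diag(\mbf K^p)\,\mbf T^p,\qquad
K^p_i=\frac{d(x_i)(\alpha_i-1)^p}{\Gamma(2-\alpha_i)},
\end{equation}
where $\mbf T^p$ is the lower triangular Toeplitz matrix whose first column is
$(0,\tau_{p,1},\dots,\tau_{p,N})^T$. Superscripts on $\mbf K$ and $\mbf T$ are
indices.

\begin{theorem}\label{thm:cons}
If $s$ satisfies \eqref{s}, then for all $1\le j<i\le N+1$,
\begin{equation}\label{cons}
0\le t_{i,j}-\tilde t_{i,j}\le\frac{12}{(s+1)(i-j)},\qquad
0\le A_{i,j}-\tilde A_{i,j}\le
\frac{12\,d_{\max}h^{2-\alpha_{\max}}}{(s+1)(i-j)} .
\end{equation}
In particular, $\tilde{\mbf A}$ satisfies the bounds \eqref{goal1} and
\eqref{goal2} for every $k\ge1$, with $Q=12$ and $C=12d_{\max}$.
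\end{theorem}

\begin{proof}
Put $r=s+1$ and $b=b_i$. By \eqref{s}, $h^{-1}\le2N\le2e^{2r/e}$. The
inequalities $1-b\le e^{-b}$ and $xe^{-x}\le1/e$ then give
\[
b\,h^{-b}(1-b)^r\le2b\,e^{-(1-2/e)rb}\le\frac{2}{(e-2)r}<\frac3r .
\]
Thus \eqref{tail} yields the first estimate, and \eqref{w} yields the second.
The last assertion holds because $(s+1)m\ge\sqrt{s+1}\,m^{\bar\alpha-1}$.
\end{proof}

\begin{remark}
The same series gives a bound that is independent of the mesh. Since
$\sum_m\phi_m\le1$ and $\int_0^1\ell_p\,dy=1$, the rows of $\mbf T^p$ have sums
at most $1$. So for every $s\ge0$,
\[
\|\mbf A-\tilde{\mbf A}\|_\infty\le\max_i\sum_{p>s}K_i^p
=\max_i\frac{d(x_i)(\alpha_i-1)^{s+1}}{\Gamma(3-\alpha_i)}
\le2d_{\max}(\alpha_{\max}-1)^{s+1}.
\]
\end{remark}

\section{A divide-and-conquer solver}\label{sec:dac}

Consider a matrix of order $N+1$ with nonzero diagonal entries and of the form
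\begin{equation}\label{M}
\mbf M=\sum_{\nu=1}^{\rho}\mbf D_\nu\mbf S_\nu,\qquad
\mbf D_\nu\text{ diagonal},\quad
\mbf S_\nu\text{ lower triangular Toeplitz}.
\end{equation}
By \eqref{At}, $\tilde{\mbf A}$ is such a matrix with $\rho=s+2$. We solve
$\mbf M\mbf v=\mbf f$ by the recursion of \cite{HLS,KNS,JZW}, starting from
$I=\{1,\dots,N+1\}$.

\begin{center}
\begin{tabular}{l}
\hline
\textbf{Algorithm 1.} $\mathrm{Solve}(I)$, for an interval $I$ of indices\\
\hline
If $I=\{i\}$, set $v_i=f_i/M_{i,i}$ and return.\\
Let $I_1$ be the first $\lfloor|I|/2\rfloor$ indices of $I$, and let
$I_2=I\setminus I_1$.\\
Call $\mathrm{Solve}(I_1)$.\\
Replace $\mbf f[I_2]$ by $\mbf f[I_2]-\mbf M[I_2,I_1]\,\mbf v[I_1]$.\\
Call $\mathrm{Solve}(I_2)$.\\
\hline
\end{tabular}
\end{center}

We use the standard fact that a Toeplitz matrix with at most $n$ rows and
columns can be applied to a vector in $O(n\log n)$ operations and $O(n)$ memory,
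by embedding it in a circulant matrix and using the FFT \cite{GVL}.

\begin{theorem}\label{thm:dac}
Given the factors in \eqref{M}, Algorithm~1 solves $\mbf M\mbf v=\mbf f$ with
$O(\rho N)$ memory and $O(\rho N\log^2N)$ operations. The factors in \eqref{At}
can be generated in $O((s+1)N)$ operations. Hence, for
$s=\lceil\frac e2\ln N\rceil$, the estimates \eqref{cons} hold and
$\tilde{\mbf A}\mbf v=\mbf f$ can be solved with $O(N\log N)$ memory and
$O(N\log^3N)$ operations. All implied constants are absolute.
\end{theorem}

\begin{proof}
The algorithm is block forward substitution, so it returns the solution. The
block
\[
\mbf M[I_2,I_1]=\sum_{\nu=1}^\rho\mbf D_\nu[I_2,I_2]\,\mbf S_\nu[I_2,I_1]
\]
is a sum of $\rho$ diagonally scaled Toeplitz matrices, and applying it costs
$O(\rho|I|\log N)$. The intervals at any one depth of the recursion are disjoint,
and there are $O(\log N)$ depths. The total is $O(\rho N\log^2N)$. All blocks are
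read from the same $2\rho$ vectors of length $N+1$, and the FFT workspace is
reused, so the memory is $O(\rho N)$.

Each $K_i^p$ with $p\ge1$ comes from $K_i^{p-1}$ by one multiplication. To
compute $\tau_{p,m}$, note that
$(y^2\ell_p)''=2\ell_p-3\ell_{p-1}+\ell_{p-2}$, where $\ell_{-1}=\ell_{-2}=0$.
By induction, the functions
\[
F_{-2}=F_{-1}=0,\qquad F_p=\tfrac12\big(y^2\ell_p+3F_{p-1}-F_{p-2}\big),
\qquad F_p(0)=0,
\]
satisfy $F_p''=\ell_p$. This recurrence and $\ell_p=\ell_{p-1}\ln(1/y)/p$ give
the nodal values of $F_0,\dots,F_s$ in $O((s+1)N)$ operations. Then
\eqref{parts} gives all the $\tau_{p,m}$.
\end{proof}

Theorems~\ref{thm:cons} and~\ref{thm:dac} prove both parts of the result in
Section~2.3, with $s+1$ Toeplitz matrices in place of $k(s+1)$.

\section{The two-parameter approximation}\label{sec:orig}

We finish by verifying the bounds for the particular matrix of \cite{JZW}. Fix
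$j<i$ and put $b=b_i$, $z=(\bar\alpha-\alpha_i)\ln m$ and
$c_q=2\binom{1+b}{2q}$. The binomial series of $(1+x)^{1+b}$ converges absolutely
on $[-1,1]$, so the second line of \eqref{t} gives the first formula below. The
second formula is the approximation of \cite[Theorem 2]{JZW}:
\begin{equation}\label{that}
t_{i,j}=m^{3-\bar\alpha}e^z\sum_{q\ge1}\frac{c_q}{m^{2q}},\qquad
\hat t_{i,j}=m^{3-\bar\alpha}\sum_{p=0}^s\frac{z^p}{p!}
\sum_{q=1}^k\frac{c_q}{m^{2q}} .
\end{equation}
Let $\hat{\mbf A}$ be the matrix \eqref{A} with $\hat t_{i,j}$ in place of
$t_{i,j}$.

\begin{theorem}\label{thm:orig}
Let $k,s\ge1$ and assume \eqref{s}. For $m\ge2$, the errors
$|t_{i,j}-\hat t_{i,j}|$ and $|A_{i,j}-\hat A_{i,j}|$ are bounded by
\eqref{goal1} and \eqref{goal2}, with $Q=2$ and $C=2d_{\max}$. For $m=1$,
\[
0\le t_{i,j}-\hat t_{i,j}\le(2k)^{\alpha_i-3}.
\]
If $s=O(\log N)$, then Algorithm~1 solves $\hat{\mbf A}\mbf v=\mbf f$ with
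$O(kN\log N)$ memory and $O(kN\log^3N)$ operations. This remains true if, as in
\cite{JZW}, entries in a band of width $O(\log N)$ along the diagonal are
replaced by their exact values.
\end{theorem}

\begin{proof}
For $q\ge0$,
\begin{equation}\label{c}
c_{q+1}=\frac{2b(1+b)}{(2q+1)(2q+2)}\prod_{l=1}^{2q}\Big(1-\frac bl\Big).
\end{equation}
So the $c_q$ are nonnegative and nonincreasing. By the case $m=1$ of \eqref{t}
and \eqref{that}, their sum is $2^{1+b}-2\le2$. Bernoulli's inequality
$(1+x)^b\le1+bx$ gives $1-b/l\le\big(\frac{l-b}{l+1-b}\big)^b$ for $l\ge2$, and
also $(2-b)^b\le5/4$. Telescoping the product over $l\ge2$ and using
$2b(1-b^2)\le4/(3\sqrt3)<4/5$, we find
\begin{equation}\label{cb}
c_{q+1}\le\frac{2b(1-b^2)(2-b)^b}{(2q)^{2+b}}\le(2q)^{\alpha_i-4},
\qquad q\ge1 .
\end{equation}

By \eqref{that},
\begin{equation}\label{split}
t_{i,j}-\hat t_{i,j}
=m^{3-\bar\alpha}\sum_{p>s}\frac{z^p}{p!}\sum_{q=1}^k\frac{c_q}{m^{2q}}
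+\sum_{q>k}c_q\,m^{3-\alpha_i-2q}.
\end{equation}
With $r=s+1$ we have $|z|\le\frac12\ln N<r/e$. The terms $|z|^p/p!$ with
$p\ge r$ therefore decay with ratio at most $1/e$. The first of them is at most
$(2\pi r)^{-1/2}$, by Stirling's inequality $r!\ge\sqrt{2\pi r}\,(r/e)^r$, so
their sum is at most $r^{-1/2}$. Hence the first term of \eqref{split} has
modulus at most $2r^{-1/2}m^{1-\bar\alpha}$.

Let $m\ge2$ and $g=2k+\alpha_i-1$. Since $1-m^{-2}\ge(1-1/m)^g$, the second term
of \eqref{split} is at most
\[
\frac{c_{k+1}m^{-g}}{1-m^{-2}}\le(2k)^{\alpha_i-4}(m-1)^{-g}.
\]
This proves \eqref{goal1}. The bound \eqref{goal2} follows from \eqref{w},
because $h(m-1)\le1$ makes $h^{2-\alpha}(2k)^{\alpha-4}(m-1)^{1-\alpha-2k}$ an
increasing function of $\alpha$.

If $m=1$, then $z=0$, and \eqref{split} and \eqref{cb} give
\[
0\le t_{i,j}-\hat t_{i,j}=\sum_{q>k}c_q
\le(2k)^{-2-b}+\int_k^\infty(2x)^{-2-b}dx\le(2k)^{-1-b}=(2k)^{\alpha_i-3}.
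\]

Finally, each of the $k(s+1)$ terms of $\hat t_{i,j}$ is a function of $i$ times
a function of $m$. Changing the entries on one subdiagonal amounts to adding a
diagonal matrix times a shift matrix, and a shift matrix is Toeplitz. So, with or
without the exact band, the matrix has the form \eqref{M} with
$\rho=O(k\log N)$, and Theorem~\ref{thm:dac} applies.
\end{proof}

\begin{remark}
The exponent $\alpha_i-3$ for $m=1$ is sharp when $1<\alpha_i<2$. Indeed,
$1-b/l\ge(1-1/l)^b$ for $l\ge2$, so \eqref{c} gives
$c_{q+1}\ge2b(1-b^2)(2q+2)^{-2-b}$. The error $\sum_{q>k}c_q$ is thus at least a
positive multiple of $k^{\alpha_i-3}$, and it does not depend on $s$. Letting
$s\to\infty$ and then $k\to\infty$ shows that $\hat t_{i,j}$ violates the case
$m=1$ of \eqref{goal1}, which is asserted in \cite[Theorem 3]{JZW}. This does not
affect \eqref{goal2} or the complexity bounds. The approximation
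$\tilde t_{i,j}$ of Section~\ref{sec:approx} satisfies \eqref{goal1} for all
$m\ge1$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BSMW} Benson, D.A., Schumer, R., Meerschaert, M.M., Wheatcraft, S.W.:
Fractional dispersion, L\'evy motion, and the MADE tracer tests.
Transp. Porous Media \textbf{42}, 211--240 (2001)

\bibitem{GVL} Golub, G.H., Van Loan, C.F.: Matrix Computations, 4th edn.
Johns Hopkins University Press, Baltimore (2013)

\bibitem{HLS} Hairer, E., Lubich, C., Schlichte, M.: Fast numerical solution of
nonlinear Volterra convolution equations. SIAM J. Sci. Stat. Comput.
\textbf{6}, 532--541 (1985)

\bibitem{HSZD} Hao, Z., Shi, S., Zhang, Z., Du, R.: A simple and fast finite
difference method for the integral fractional Laplacian of variable order.
arXiv:2406.10524 (2024)

\bibitem{JWZ} Jia, J., Wang, H., Zheng, X.: A fast collocation approximation to
a two-sided variable-order space-fractional diffusion equation and its analysis.
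J. Comput. Appl. Math. \textbf{388}, 113234 (2021)

\bibitem{JZW} Jia, J., Zheng, X., Wang, H.: A fast method for variable-order
space-fractional diffusion equations. arXiv:1907.02697 (2019). A journal version,
with H. Fu and P. Dai, appeared in Numer. Algorithms (2020). The theorem numbers
and statements quoted here are those of the arXiv version.

\bibitem{JZW2} Jia, J., Zheng, X., Wang, H.: Analysis and fast approximation of
a steady-state spatially-dependent distributed-order space-fractional diffusion
equation. Fract. Calc. Appl. Anal. \textbf{24} (2021),
doi:10.1515/fca-2021-0062

\bibitem{KNS} Ke, R., Ng, M.K., Sun, H.-W.: A fast direct method for block
triangular Toeplitz-like with tri-diagonal block systems from time-fractional
partial differential equations. J. Comput. Phys. \textbf{303}, 203--211 (2015)

\bibitem{MS} Meerschaert, M.M., Sikorskii, A.: Stochastic Models for Fractional
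Calculus. De Gruyter, Berlin (2012)

\bibitem{WWS} Wang, H., Wang, K., Sircar, T.: A direct $O(N\log^2N)$ finite
difference method for fractional diffusion equations. J. Comput. Phys.
\textbf{229}, 8095--8104 (2010)

\bibitem{ZFS} Zhang, J.-L., Fang, Z.-W., Sun, H.-W.:
Exponential-sum-approximation technique for variable-order time-fractional
diffusion equations. arXiv:2101.08125 (2021)

\bibitem{ZW} Zheng, X., Wang, H.: An optimal-order numerical approximation to
variable-order space-fractional diffusion equations on uniform or graded meshes.
SIAM J. Numer. Anal. \textbf{58}, 330--352 (2020)

\end{thebibliography}

\end{document}
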